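# The oracle complexity of quadratic bound methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic bound methods fit log-linear models using global quadratic majorizers whose curvature matrix changes with the iterate. We determine, up to logarithmic factors, what any algorithm can achieve with such bounds. Let $\kappa$ be the condition number measured in the metric of the current bound. With a constant matrix, momentum gives a rate governed by $\sqrt\kappa$. We prove that with a varying matrix every randomized algorithm needs $\Omega(\kappa\log(1/\epsilon)/\log^4\kappa)$ bound evaluations, even if each evaluation also supplies a global quadratic minorizer. The plain bound iteration is therefore nearly optimal. With noisy gradients, we prove that growing the batch size is nearly optimal, although it uses $\kappa$ times more samples than a fixed metric requires. Variance reduction, in contrast, remains possible. We give a tuning-free, affine-invariant method for sums of $T$ terms that uses $O((T+\tau\kappa)\log(\kappa/\epsilon))$ single-example evaluations, where $\tau$ is at most the dimension, and we prove a nearly matching lower bound.

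## 1 Introduction

Jebara and Choromanska [2] construct, at any parameter vector, a quadratic that touches a log-partition function there and lies above it everywhere. Its curvature adapts to the point of contact. Aravkin, Choromanska, Jebara and Kanevsky [1] combine these bounds with growing mini-batches, prove a linear rate by working in the norm of the current bound, and leave a stochastic version for future work. Behind both papers is a broader question: can adaptive curvature be combined with the techniques that make gradient methods fast?

In a fixed metric these techniques are well understood. They include (i) momentum [3], (ii) variance reduction [4, 5, 6] and its accelerated form [7], and (iii) optimal stochastic approximation [8]. Their analyses track a distance to the solution in one norm. Incremental majorization [9] tolerates changing surrogates, but its guarantee with upper surrogates requires as many passes as a batch method. Preconditioned variance reduction [10] assumes that a stale matrix controls the objective between arbitrary pairs of points. A quadratic bound only controls pairs that include its point of contact.

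This paper answers the question for all three techniques. The table gives numbers of oracle calls, omitting logarithmic factors. Here $\tau\le d$ is an average leverage score and $\sigma^2$ is the gradient variance in the dual norm of the bound. The last row shows the term due to noise.

| Access | Constant matrices (known upper bounds) | Varying matrices (upper and lower bounds) |
|---|---|---|
| Full batch | $\sqrt\kappa$ | $\kappa$ |
| One of $T$ terms | $T+\sqrt{T\tau\kappa}$ | $T+\tau\kappa$ |
| Noisy gradient | $\kappa\sigma^2/\epsilon$ | $\kappa^2\sigma^2/\epsilon$ |

The three lower bounds in the last column, and the upper bound for finite sums, are our contributions. We also determine how acceleration disappears. If the matrices vary within a factor $\gamma$, the batch complexity is $\min\{\kappa,\sqrt{\gamma\kappa}\}$, up to logarithms. In the worst case one should either use the bounds without momentum, or use momentum and ignore their variation.

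Acceleration is known to fail for smoothness in $\ell_\infty$ [15], for relative smoothness [16, 17], and on negatively curved manifolds [18]. Those settings do not supply well-conditioned global quadratic bounds. Knyazev and Lashuk [19] show that changing preconditioners can slow down one particular method, conjugate gradients. Richtárik et al. [14] analyze methods for two-sided quadratic bounds whose curvatures differ by a constant matrix.

The closest result is due to Goujaud, Taylor and Dieuleveut [13]. They assume a single quadratic upper bound, at the minimizer, and show that subgradient steps attain the unaccelerated rate and that this is optimal. Their observation that one bound can replace smoothness also underlies our finite-sum method. Their hard function is nonsmooth, whereas ours must have good bounds from both sides at every point.

Section 2 defines the model. Section 3 proves the upper bounds, and Section 4 proves the lower bounds. Section 5 covers implementation.

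## 2 Quadratic bound methods

Let $\mathcal L=\frac1T\sum_{j=1}^T\mathcal L_j$, where each $\mathcal L_j:\mathbb R^d\to\mathbb R$ is convex and differentiable, and let $\theta^*$ be a minimizer. Write $\|u\|_A^2=u^\top Au$ and

$$D_f(\theta;u)=f(\theta+u)-f(\theta)-\nabla f(\theta)^\top u.$$

A *quadratic bound* is a matrix $\Sigma_j(\theta)\succeq0$ such that

$$D_{\mathcal L_j}(\theta;u)\le\tfrac12\|u\|^2_{\Sigma_j(\theta)}\qquad\text{for all }\theta,u.\tag{1}$$

We assume that $\Sigma(\theta)=\frac1T\sum_j\Sigma_j(\theta)$ is positive definite. The motivating case is the log-linear loss

$$\mathcal L_j(\theta)=\log\sum_yh_j(y)e^{\theta^\top\mathbf f_j(y)}-\theta^\top\mathbf f_j(y_j)+\tfrac\eta2\|\theta\|^2,$$

for which [2] computes a valid matrix $\Sigma_j=\mathbf S_j(\theta)+\eta I$.

The bounds have *condition number* $\kappa\ge1$ if

$$D_{\mathcal L}(\theta;u)\ge\tfrac1{2\kappa}\|u\|^2_{\Sigma(\theta)}\qquad\text{for all }\theta,u.\tag{2}$$

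Conditions (1) and (2) are what the rate argument of [1, Theorem 2] needs: smoothness and strong convexity in the current norm, with one of the two points at the current iterate.

Put $\Delta(\theta)=\mathcal L(\theta)-\mathcal L(\theta^*)$ and $\Gamma(\theta)=\nabla\mathcal L(\theta)^\top(\theta-\theta^*)$. Our lower bounds hold under (2). Our upper bounds need only

$$\|\theta-\theta^*\|^2_{\Sigma(\theta)}\le2\kappa\,\Gamma(\theta).\tag{3}$$

The overlap between the terms is measured by

$$\lambda_j(\theta)=\lambda_{\max}\big(\Sigma(\theta)^{-1}\Sigma_j(\theta)\big),\qquad\tau(\theta)=\frac1T\sum_j\lambda_j(\theta).$$

The matrices $\Sigma^{-1/2}\Sigma_j\Sigma^{-1/2}$ are positive semidefinite and average to $I$. Hence $1\le\tau(\theta)\le\min\{d,T\}$.

We consider three oracles.

- A *batch call* at $\theta$ returns $\mathcal L(\theta)$, $\nabla\mathcal L(\theta)$ and $\Sigma(\theta)$.
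- A *component call* returns the same data for one chosen term.
- A *noisy call* is a batch call whose gradient is replaced by a fresh unbiased estimate $g$ with $\mathbb E\|g-\nabla\mathcal L(\theta)\|^2_{\Sigma(\theta)^{-1}}\le\sigma^2$.

## 3 Semistochastic and stochastic methods

### 3.1 Growing batches

**Lemma 1.** *Condition (2) implies (3). Under (1) and (3), at every point,*

$$\Delta\le\Gamma\le2\kappa\|\nabla\mathcal L\|^2_{\Sigma^{-1}}\le4\kappa\Delta.$$

*Proof.* We have $D_{\mathcal L}(\theta;\theta^*-\theta)=\Gamma-\Delta\in[0,\Gamma]$. This gives the first claim and the first inequality. The second inequality follows from Cauchy–Schwarz and (3). For the third, minimizing the bound lowers $\mathcal L$ by at least $\frac12\|\nabla\mathcal L\|^2_{\Sigma^{-1}}$. ∎

The next statement is the standard growing-batch analysis [1, 11, 12]. We record it for comparison with the lower bound.

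**Theorem 1.** *Assume (1) and (3), and let $\delta_i=(1-\frac1{8\kappa})^i\Delta(\theta^0)$. Set $\theta^{i+1}=\theta^i-\Sigma(\theta^i)^{-1}g^i$, where $g^i$ averages $b_i=1+\lfloor4\kappa\sigma^2/\delta_i\rfloor$ noisy gradients. Then $\mathbb E\Delta(\theta^i)\le\delta_i$. For $\epsilon\le\Delta(\theta^0)/2$, expected error $\epsilon$ costs*

$$O\big(\kappa\log(\Delta(\theta^0)/\epsilon)+\kappa^2\sigma^2/\epsilon\big)$$

*calls. The case $\sigma=0$ is the batch iteration.*

*Proof.* By (1) and Lemma 1,

$$\mathbb E\Delta(\theta^{i+1})\le\Big(1-\frac1{4\kappa}\Big)\mathbb E\Delta(\theta^i)+\frac{\sigma^2}{2b_i}.$$

Induction gives the error bound, and summing a geometric series gives the cost. ∎

### 3.2 Single-example updates

Algorithm 1 uses the control variate of [5], with importance sampling [6] by leverage scores [23]. It keeps one bound for an entire epoch. That matrix need not give a valid bound at any later point of the epoch, and the proof does not use one there.

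> **Algorithm 1: One epoch of the variance-reduced bound method**
>
> Input $\theta$.
>
> 1. In one pass, compute $\mu=\nabla\mathcal L(\theta)$, $\Sigma=\Sigma(\theta)$, all $\lambda_j=\lambda_j(\theta)$, and $\tau=\tau(\theta)$. Set $x_0=\theta$.
> 2. For $t=0,\dots,12T-1$, draw $j$ with probability $\lambda_j/(T\tau)$ and set
> $$g_t=\mu+\frac{\tau}{\lambda_j}\big(\nabla\mathcal L_j(x_t)-\nabla\mathcal L_j(\theta)\big),\qquad x_{t+1}=x_t-\frac1{12\tau}\Sigma^{-1}g_t.$$
> 3. Output $\theta^+=x_t$, with $t$ uniform on $\{0,\dots,12T-1\}$.

A term with $\lambda_j=0$ is affine, so $g_t$ is unbiased. Within an epoch we translate coordinates and values so that $\theta=0$ and $\mathcal L(0)=0$.

**Lemma 2.** *For every $w\in\mathbb R^d$,*

$$\mathbb E\Big[\nabla\mathcal L(\theta^+)^\top\big(\tfrac56\theta^+-w\big)+\tfrac16\mathcal L(\theta^+)\Big]\le\frac{\tau}{2T}\|w\|_\Sigma^2+\frac1{12}\|\mu\|^2_{\Sigma^{-1}}.\tag{4}$$

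*Moreover, the expected decrease $P=-\mathbb E\mathcal L(\theta^+)$ is at least $\frac18\|\mu\|^2_{\Sigma^{-1}}$.*

*Proof.* Fix $x$, and subtract from $\mathcal L_j$ its tangent plane at $x$. The result is nonnegative. At the origin it has value $D_{\mathcal L_j}(x;-x)$, gradient $e=\nabla\mathcal L_j(0)-\nabla\mathcal L_j(x)$, and quadratic bound $\lambda_j\Sigma$. Minimizing that bound gives

$$\|e\|^2_{\Sigma^{-1}}\le2\lambda_jD_{\mathcal L_j}(x;-x).$$

Averaging over $j$, conditionally on $x_t=x$, we obtain

$$\mathbb E\|g_t\|^2_{\Sigma^{-1}}\le2\|\mu\|^2_{\Sigma^{-1}}+4\tau\big(\nabla\mathcal L(x)^\top x-\mathcal L(x)\big).$$

With $\alpha=1/(12\tau)$, it follows that

$$\mathbb E\|x_{t+1}-w\|_\Sigma^2\le\|x-w\|_\Sigma^2-2\alpha\Big[\nabla\mathcal L(x)^\top\big(\tfrac56x-w\big)+\tfrac16\mathcal L(x)\Big]+2\alpha^2\|\mu\|^2_{\Sigma^{-1}}.$$

Summing over $t$ and using $\alpha\le1/12$ proves (4).

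Now take $u=-\frac12\Sigma^{-1}\mu$ and $w=\frac56u$. By convexity, the left side of (4) is at least $-P-\frac56\mathcal L(u)$. By (1), $\mathcal L(u)\le-\frac38\|\mu\|^2_{\Sigma^{-1}}$. Since $\tau\le T$,

$$P\ge\Big(\frac5{16}-\frac{25}{288}-\frac1{12}\Big)\|\mu\|^2_{\Sigma^{-1}}\ge\frac18\|\mu\|^2_{\Sigma^{-1}}.\qquad∎$$

**Theorem 2.** *Assume (1), (3) and $\tau(\theta)\le\tau$ for all $\theta$. Let $r=\min\{\frac12,\frac T{4\tau\kappa}\}$. After $i$ epochs of Algorithm 1,*

$$\mathbb E\Delta(\theta^i)\le2\kappa\,(1+r/4)^{-i}\Delta(\theta^0).$$

*For $\epsilon\le1/2$, expected error $\epsilon\Delta(\theta^0)$ therefore costs $O((T+\tau\kappa)\log(\kappa/\epsilon))$ component calls.*

*Proof.* Consider one epoch, and mark quantities at its output by $+$. Take $w=r\theta^*$ in (4). Convexity gives $\nabla\mathcal L(\theta^+)^\top\theta^+\ge\mathcal L(\theta^+)$, so the left side is at least $r\mathbb E\Gamma^+-(1-r)P$. By (3) and Lemma 2, the right side is at most $\frac r4\Gamma+\frac23P$.

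Thus $r\mathbb E\Gamma^+\le2P+\frac r4\Gamma$. Since $P=\Delta-\mathbb E\Delta^+$, this reads

$$\mathbb E[2\Delta^++r\Gamma^+]\le\Psi,\qquad\text{where }\Psi=2\Delta+\tfrac r4\Gamma.$$

From $\Gamma^+\ge\Delta^+$ we get $2\Delta^++r\Gamma^+\ge(1+r/4)\Psi^+$. So $\Psi$ contracts by the factor $(1+r/4)^{-1}$ in expectation. Lemma 1 gives $2\Delta\le\Psi\le4\kappa\Delta$, and an epoch costs $O(T)$ calls. ∎

For success with probability $2/3$, the assumptions on $\kappa$ and $\tau$ are needed only where $\Delta\le10\Delta(\theta^0)$. By Lemma 2, $\Delta(\theta^i)$ is a nonnegative supermartingale, so the iterates leave that set with probability at most $1/10$. The proof then applies with $\Psi$ set to zero after the first exit.

## 4 Lower bounds

The classical hard function [20] is a maximum of shifted coordinates, which reveals one coordinate per query. Replacing it by a softmax is not enough here. When $k$ coordinates tie, the Hessian of the softmax has trace at most one, but every global quadratic bound has trace $\Omega(k/\log k)$.

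We construct a smoothed maximum whose global bounds have polylogarithmic trace everywhere, and which still reveals one coordinate at a time. We then add matching curvature from below and hide the coordinates.

### 4.1 A smoothed maximum with a small quadratic bound

Fix an integer $k\ge2$ and let $\ell=3\log_2k$. Define the $k\times k$ matrix

$$K_{ij}=\frac1{1+|i-j|}.$$

Its row sums are at most $\ell$. The inequality $K_{it}K_{tj}\le K_{ij}(K_{it}+K_{tj})$ gives $K^2\le2\ell K$ entrywise. For a probability vector $p$ and $a=Kp$, we therefore have

$$\max\{p_j,1/k\}\le a_j\le1,\qquad Ka\le2\ell a,\qquad\sum_{|i-j|<w}p_i\le wa_j\quad(w=1,2,\dots).\tag{5}$$

Write $\bar p_j=\sum_{i\ge j}p_i$, with $\bar p_j=0$ for $j>k$. On $[0,1]$ let

$$H(t)=\int_0^t\ln\frac{1+1/k}{r+1/k}\,dr.$$

This function is concave, with $0\le H'\le\ell$ and $H''(t)=-1/(t+1/k)$. The remainder $e(t',t)=D_{-H}(t;t'-t)$ consequently satisfies

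$$e(t',t)\ge\frac{(t'-t)^2}{2(\max\{t,t'\}+1/k)},\qquad e(t',t)\ge\frac{t'}{16}\ \text{ if }t'\ge\max\{2t,1/k\}.\tag{6}$$

Let $W$ be the set of powers of two in $[1,k]$, so that $|W|\le\ell$. Define

$$\psi(p)=\sum_{j=1}^k\big[4\ell\bar p_j-H(\bar p_j)-H(p_j)\big]+\sum_{j=1}^k\sum_{w\in W}\Big(\bar p_{j+w}-\frac w\ell H(p_j)\Big)_+,$$

$$\phi(y)=\max_p\{y^\top p-\psi(p)\},$$

where $p$ ranges over probability vectors. Each term of $\psi$ is convex, and the sum is strictly convex. Thus $\phi$ is differentiable, and $\nabla\phi(y)$ is the maximizing $p$. The hinge terms smooth coordinate $j$ at scale $w$, but only after mass has moved at least $w$ places beyond it.

**Lemma 3.** *Let $p=\nabla\phi(y)$ and $a=Kp$.*

*(i) For all $v$, $\;D_\phi(y;v)\le32\ell\sum_ja_jv_j^2$.*

*(ii) If $y_i\le y_j+2$ for all $i>j$, then $p_i=0$ for all $i>j$.*

*(iii) $\max\{y_1-4\ell,\;y_k-5\ell k\}\le\phi(y)\le\max_jy_j$.*

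*Proof.* (i) For a probability vector $q$, put $\mathcal R(q)=\psi(q)-\psi(p)-y^\top(q-p)$. We claim that

$$\mathcal R(q)\ge\frac1{128\ell}\sum_j\frac{(q_j-p_j)^2}{a_j}.\tag{7}$$

By optimality, $y^\top(q-p)$ is at most the directional derivative $\psi'(p;q-p)$. So $\mathcal R(q)$ is at least the sum of the first-order remainders of the terms of $\psi$, all of which are nonnegative. We divide the indices into three classes and charge each class to a different family of terms.

*Class 1: $q_j\le4a_j$.* By (5) and (6), the term $-H(p_j)$ contributes at least $(q_j-p_j)^2/(10a_j)$.

For every other index, let $w_j\in W$ be the largest power of two not exceeding $q_j/(4a_j)$. Then

$$\frac{(q_j-p_j)^2}{a_j}\le8w_jq_j,\qquad w_ja_j\le\frac{q_j}4,\qquad q_j\ge\max\{2p_j,1/k\}.\tag{8}$$

*Class 2: $q_j>4a_j$ and $\bar p_{j+w_j}>q_j/4$.* We have $\frac{w_j}\ell H(p_j)\le w_ja_j\le q_j/4$, so the hinge indexed by $(j,w_j)$ is strictly positive at $p$. Its remainder is at least

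$$\frac{w_j}\ell\,e(q_j,p_j)\ge\frac{w_jq_j}{16\ell}.$$

*Class 3: $q_j>4a_j$ and $\bar p_{j+w_j}\le q_j/4$.* Let $I_j=\{j-w_j+1,\dots,j\}$. By (5) and (8), every positive $t\in I_j$ has $\bar p_t\le q_j/2$. Since $\bar p_1=1$, the interval $I_j$ excludes $1$, so all its elements are valid indices.

For $t$ in the union of these intervals,

$$\bar q_t\ge\sum_{j\text{ in class 3}:\ t\in I_j}q_j\ge\max\{2\bar p_t,1/k\}.$$

By (6), the terms $-H(\bar p_t)$ together contribute at least $\frac1{16}\sum_{j\text{ in class 3}}w_jq_j$.

Adding the three contributions and using (8) proves (7). Finally,

$$D_\phi(y;v)=\max_q\{v^\top(q-p)-\mathcal R(q)\}.$$

Substitute (7) and maximize each coordinate without constraints to get (i).

(ii) Suppose that $\delta=\bar p_{j+1}>0$, and move all this mass to coordinate $j$.

- The sum of the terms $4\ell\bar p_t-H(\bar p_t)$ falls by at least $3\ell\delta$.
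- The sum of the terms $-H(p_t)$ rises by at most $\ell\delta$.
- Hinges with first index below $j$ do not increase, and the others become zero.
- The linear term $y^\top p$ falls by at most $2\delta$.

The objective gains at least $(2\ell-2)\delta>0$, which contradicts optimality.

(iii) We have $\psi\ge0$. At the first and last vertices of the simplex, $\psi$ is at most $4\ell$ and $5\ell k$, respectively. ∎

### 4.2 Curvature from below

A uniform regularizer strong enough for (2) would make most of the chain irrelevant to the minimum. We instead add curvature in proportion to $a$.

Set $B=30\ell k$ and $\nu=1/(\ell B)$. Let $\rho$ be the even $C^1$ function with $\rho(0)=\rho'(0)=0$ and $\rho''(t)=\mathbf 1\{1<|t|<B\}$ almost everywhere. It vanishes on $[-1,1]$, and

$$0\le\rho(t)\le t^2/2,\qquad|\rho'|\le B,\qquad0\le D_\rho(t;u)\le u^2/2.$$

Applying $\rho$ coordinatewise, define

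$$y(z)=z+\nu K\rho(z),\qquad G(z)=\phi(y(z))-\phi(0)-\nu\sum_j\rho(z_j),\qquad V(z)=\tfrac\nu2\|z\|^2+G(z).$$

From now on $p=p(z)=\nabla\phi(y(z))$ and $a=a(z)=Kp(z)$. Differentiation gives

$$\partial_jG(z)=p_j-\nu(1-a_j)\rho'(z_j).\tag{9}$$

In particular, $\|\nabla G\|\le1+\sqrt k/\ell\le k$. Also $G(0)=0$.

**Lemma 4.** *(i) For all $z,u$,*

$$-\tfrac\nu2\sum_j(1-a_j)u_j^2\le D_G(z;u)\le192\ell\sum_ja_ju_j^2.$$

*(ii) If $|z_i|\le1$ for all $i\ge j$, then $p_i=\partial_iG(z)=0$ for all $i>j$.*

*(iii) The number $A=-\min V$ is at least $12\ell k$, and $V(z)\ge-A/2$ whenever $|z_k|\le2$. A minimizer $\xi$ of $V$ satisfies $|\xi_k|>2$ and $\|\xi\|\le k/\nu$.*

*Proof.* (i) With $v=y(z+u)-y(z)$,

$$D_G(z;u)=D_\phi(y(z);v)-\nu\sum_j(1-a_j)D_\rho(z_j;u_j).$$

The lower bound follows because $D_\phi\ge0$.

For the upper bound, $|v_i|\le|u_i|+\ell^{-1}\sum_jK_{ij}|u_j|$. Cauchy–Schwarz gives $v_i^2\le2u_i^2+2\ell^{-1}\sum_jK_{ij}u_j^2$. Since $Ka\le2\ell a$, we get $\sum_ia_iv_i^2\le6\sum_ja_ju_j^2$. Now apply Lemma 3(i).

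(ii) Only indices $t<j$ can have $\rho(z_t)\ne0$, and $K_{it}\le K_{jt}$ when $t<j<i$. Hence $y_i\le y_j+2$ for all $i>j$. Apply Lemma 3(ii) and (9).

(iii) At $z=-B\mathbf 1$, every $y_i$ is at most $-B+\nu\ell B^2/2=-B/2$. Also $B^2/2-\rho(B)\le B$. Lemma 3(iii) gives

$$V(-B\mathbf 1)\le-B/2+4\ell+\nu kB\le-12\ell k.$$

For every $z$ we have $V(z)\ge\phi(y(z))\ge z_k-5\ell k$. When $|z_k|\le2$, this is at least $-6\ell k\ge-A/2$. A minimizer exists because $G$ is Lipschitz, and it satisfies $\nu\xi=-\nabla G(\xi)$. ∎

### 4.3 Hiding the chain

To obtain the factor $\log(1/\epsilon)$, we join $M$ copies of the chain at decreasing scales. We use random directions as in [21], and cut the function off at large distances in the spirit of [18].

Divide $\theta$ into blocks $\theta^s_j\in\mathbb R^N$, where $0\le s<M$ and $1\le j\le k$. Order the blocks lexicographically by $(s,j)$, and give each a unit vector $v^s_j$. Let $R=C_0k^2/\nu$ for a sufficiently large absolute constant $C_0$.

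Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Put

$$x^s=R^s\theta^s,\qquad z^s_j=(v^s_j)^\top x^s_j,\qquad c_s=\chi(\|x^s\|/R),$$

$$g_0=1,\qquad g_s=c_{s-1}\big(1-\chi(z_k^{s-1})\big),\qquad\omega_s=g_sc_s.$$

The hard function and its bound are

$$F(\theta)=\sum_{s=0}^{M-1}R^{-2s}\Big[\tfrac\nu2\|x^s\|^2+\omega_sG(z^s)\Big],\tag{10}$$

$$\Sigma(\theta)=400\ell\,\operatorname{diag}(b^s_jI_N),\qquad b^s_j=1-\omega_s+\omega_sa_j(z^s)\in[1/k,1].$$

The matrix $\Sigma(\theta)$ is Lipschitz in $\theta$, because Lemma 3(i) makes $\nabla\phi$ Lipschitz.

**Lemma 5.** *The pair $(F,\Sigma)$ satisfies (1) and (2) with condition number $\kappa_k=24000\,\ell^3k$. In particular, $F$ is convex.*

*Proof.* We first show that the variation of the weights $\omega_s$ is negligible. Writing $\delta$ for increments, and evaluating $f,f'$ at the base point, we have for any two functions

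$$D_{ff'}=fD_{f'}+f'D_f+\delta f\,\delta f'.\tag{11}$$

Apply this to $J_s=c_sG(z^s)$ as a function of $x=x^s$. The first and second derivatives of $c_s$ are $O(1/R)$ and $O(1/R^2)$, and $|G(z^s)|\le k\|x\|$. Thus $|\delta c_s\,\delta G|=O(k/R)\|\delta x\|^2$. The same estimate holds for $|GD_{c_s}|$ when $\|x\|\le4R$.

When $\|x\|>4R$, we have $D_{c_s}=c_s(x+\delta x)\in[0,1]$. This vanishes unless $\|\delta x\|\ge\|x\|/2>2R$, and in that case $|G|\le k\|\delta x\|^2/R$. In all cases,

$$D_{J_s}=c_sD_G+O(k/R)\|\delta x^s\|^2.$$

Next, $|J_s|\le2kR$ and $J_s$ is $O(k)$-Lipschitz. The first two derivatives of $g_s$ with respect to $x^{s-1}$ are $O(1)$. For $s\ge1$, identity (11) gives

$$D_{g_sJ_s}=g_sD_{J_s}+O(kR)\|\delta x^{s-1}\|^2+O(k)\|\delta x^{s-1}\|\,\|\delta x^s\|.$$

Substitute $\delta x^s=R^su^s$, multiply by $R^{-2s}$, and sum:

$$D_F(\theta;u)=\tfrac\nu2\|u\|^2+\sum_sR^{-2s}\omega_sD_G(z^s;\delta z^s)+O(k/R)\|u\|^2.$$

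The implied constant is absolute. Choose $C_0$ so that the last term is at most $\frac\nu{4k}\|u\|^2$ in absolute value. Since $|\delta z^s_j|\le R^s\|u^s_j\|$ and $\nu\le1/k\le b^s_j$, Lemma 4(i) yields

$$\frac\nu4\sum_{s,j}b^s_j\|u^s_j\|^2\le D_F(\theta;u)\le200\ell\sum_{s,j}b^s_j\|u^s_j\|^2.$$

The ratio of the two sides is $800\ell/\nu=\kappa_k$. ∎

Say that $\theta$ *touches* block $(s,j)$ if $\|x^s\|\le2R$ and $|z^s_j|>1$.

Both $F$ and $\Sigma$ depend on the hidden vectors only through $z$. Write $F(\theta)=\Phi(\theta,z)$, where $\Phi$ does not involve them. Regarding each $v^s_j$ as supported on its own block,

$$\nabla F=\partial_\theta\Phi+\sum_{s,j}R^s\,\frac{\partial\Phi}{\partial z^s_j}\,v^s_j.\tag{12}$$

**Lemma 6.** *(i) If $\theta$ touches neither block $(s,j)$ nor any later block, then every block after $(s,j)$ has coefficient zero in (12).*

*(ii) We have $F(0)-\min F=A\sum_sR^{-2s}\le2A$. If $\theta$ does not touch the last block, then $F(\theta)-\min F\ge\frac A2R^{-2(M-1)}$.*

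*Proof.* (i) A later variable $z^{s'}_i$ occurs in $G(z^{s'})$ and, when $i=k$, in $g_{s'+1}$. The derivative of that gate is $-c_{s'}\chi'(z_k^{s'})$, which is zero because block $(s',k)$ is untouched.

It remains to consider $\omega_{s'}\partial_iG(z^{s'})$. If $s'>s$, then $g_{s'}=0$, because block $(s'-1,k)$ is untouched. If $s'=s$, then either $c_s=0$ or Lemma 4(ii) applies.

(ii) Since $\|x^s\|\ge\|z^s\|$, each bracket in (10) is at least $\omega_sV(z^s)\ge-A$. At $x^s_j=\xi_jv^s_j$, every $\omega_s$ equals one and every bracket equals $-A$. If the last block is untouched, then $\omega_{M-1}=0$ or $|z_k^{M-1}|\le1$. In either case the last bracket is at least $-A/2$. ∎

### 4.4 Optimality of bound methods

**Theorem 3.** *There are absolute constants $c,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$, $\gamma\ge1$ and*

$$m=\min\{\kappa,\sqrt{\gamma\kappa}\}.$$

*Consider problems of arbitrary dimension that satisfy (1), (2) and $\Sigma_0\preceq\Sigma(\theta)\preceq\gamma\Sigma_0$ for a known matrix $\Sigma_0$. A randomized algorithm that succeeds with probability $2/3$ on every such problem must make, in the worst case, at least:*

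*(a) $c\,m\log(1/\epsilon)/\log^4\kappa$ batch calls to reach $\Delta\le\epsilon\Delta(0)$, for $0<\epsilon\le1/8$;*

*(b) $c\,\big(T+\tau m\log(1/\epsilon)/\log^4\kappa\big)$ component calls for the same goal, on problems with $\tau(\theta)\le\tau$, for any integer $1\le\tau\le T$;*

*(c) $c\,m^2\sigma^2/(\epsilon\log^4\kappa)$ noisy calls to reach $\Delta\le\epsilon$, even when $\Delta(0)\le3\epsilon$.*

*Proof.* **Parameters.** Take the largest $k$ with $\kappa_k\le m$. Since $\sqrt\kappa\le m\le\kappa$, we have $k=\Theta(m/\log^3\kappa)$, $\ell=\Theta(\log\kappa)$ and $\log R=O(\log\kappa)$.

Replace each $b^s_j$ by $\max\{b^s_j,1/\gamma\}$. This preserves (1) and gives the required variation bound with $\Sigma_0=400\ell I/\gamma$. The condition number is now at most

$$\kappa_k\max\{1,k/\gamma\}\le\max\{m,m^2/\gamma\}\le\kappa.$$

**Instances for (a) and (b).** Part (a) is the case $T=\tau=1$. Set

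$$M=1+\Big\lfloor\frac{\ln(1/(8\epsilon))}{2\ln R}\Big\rfloor=\Omega\Big(\frac{\log(1/\epsilon)}{\log\kappa}\Big).$$

Take $\tau$ copies $F_1,\dots,F_\tau$ of (10) on disjoint coordinates. Draw all hidden vectors independently and uniformly from the unit sphere.

Split the $T$ terms into $\tau$ nonempty groups. If group $i$ has $n_i$ members, let each member be $(T/n_i)F_i$, with its bound scaled in the same way. Then $\mathcal L=\sum_iF_i$ and $\tau(\theta)=\tau$.

**Each call reveals one vector.** Let the algorithm make at most $Q$ calls, and treat its output as one further query point. We compare the true run with a simulated run.

In the simulation all vectors start out unreleased. After a query to copy $i$ has been chosen, the next vector of that copy, if any, is released. The answer contains the true value and matrix, but terms with unreleased vectors are deleted from the sum in (12). By Lemma 6(i), the two runs coincide as long as no query touches a block that is unreleased when the query is chosen.

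Fix a hidden vector $v$, and condition on all other randomness. Before its release, the simulation depends on $v$ only through inner products with the corresponding blocks of the queries. Orthonormalize those query blocks in order, and pad the list to $Q+1$ directions. Each direction is determined by the earlier inner products.

By rotation invariance, the inner products of $v$ with these directions have the law of $Q+1$ fixed coordinates of a uniform unit vector. The projection of $v$ onto their span therefore has expected squared norm $(Q+1)/N$. Touching the block requires this projection to have norm greater than $1/(2R)$.

By Markov's inequality and a union bound, some unreleased block is touched with probability at most

$$4R^2\tau Mk(Q+1)/N.$$

Choose $N$ so that this is at most $1/10$.

**Conclusion of (a) and (b).** Suppose $Q<\tau Mk/2$. With probability at least $9/10$, the runs coincide and the output leaves the last block untouched in more than half of the copies. Lemma 6(ii) then gives

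$$\frac{\Delta}{\Delta(0)}>\frac18R^{-2(M-1)}\ge\epsilon.$$

By averaging, the algorithm fails with probability at least $9/10$ for some fixed choice of the vectors.

For the additive term $T$, use $\mathcal L_j=\frac12\|\theta\|^2-\zeta_j\theta_j$ on $\mathbb R^T$, with independent random signs $\zeta_j$ and $\Sigma_j=I$. Here $\theta^*=\zeta/T$. After at most $T/2$ calls, at least $T/2$ signs are unseen. With probability at least $1/2$, the output has $\zeta_j\theta_j\le0$ for at least half of them. In that event $\Delta\ge\Delta(0)/4$.

**Part (c).** Use one copy with $M=1$, and put $w(\theta)=\omega_0\sum_jp_jv_j$. Since $b_j\ge\omega_0p_j$,

$$\|w\|^2_{\Sigma^{-1}}\le\frac1{400\ell}.$$

Following the masking idea of [22], let the oracle return

$$\nabla F+(\zeta/\pi-1)\,w,$$

where $\zeta$ is a fresh Bernoulli variable with mean $\pi$. This estimate is unbiased.

Multiply the function, its bounds and the estimates by $3\epsilon/A$. The initial gap becomes $3\epsilon$. Since $A\ge12\ell k$, the variance is at most $\frac{\epsilon}{\ell^2k}\cdot\frac{1-\pi}\pi$. This equals $\sigma^2$ when

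$$1/\pi=1+\ell^2k\sigma^2/\epsilon.$$

When $\zeta=0$, equation (9) shows that the answer contains no vector of an untouched block. When $\zeta=1$, Lemma 4(ii) shows that it reaches at most one block beyond the last touched block. The simulation argument therefore applies with a vector released only when $\zeta=1$.

If $Q\le k/(4\pi)$, all $k$ vectors are released with probability at most $1/4$. With probability at least $0.65$, the output does not touch the last block, and its error is at least $3\epsilon/2$. A successful algorithm thus needs more than $\ell^2k^2\sigma^2/(4\epsilon)$ calls. ∎

The dimensions of these instances are polynomial in $\kappa$, $T$ and the stated number of calls. Taking $\gamma=\kappa$ shows that Theorems 1 and 2 are optimal up to logarithmic factors.

Parts (a) and (c) are also tight for $\gamma<\kappa$. In the norm of $\Sigma_0$, the objective is $\gamma$-smooth and $1/\kappa$-strongly convex, and the noise has variance at most $\gamma\sigma^2$. For an $L$-smooth, $\mu$-strongly convex function with noise variance $s^2$, the method of [8] uses

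$$O\big(\sqrt{L/\mu}\,\log(\Delta(0)/\epsilon)+s^2/(\mu\epsilon)\big)$$

calls. Here this is $O(\sqrt{\gamma\kappa}\log(\Delta(0)/\epsilon)+\gamma\kappa\sigma^2/\epsilon)$.

### 4.5 Partition functions

At any fixed numerical range and precision, knowing that the objective is a log-linear likelihood does not help.

**Corollary 1.** *Fix any tolerance $\delta>0$ and any sufficiently large ball $\mathcal B$ centered at the origin. Consider algorithms whose queries and output lie in $\mathcal B$, and whose oracle may err by $\delta$ in values and gradients. Theorem 3(a) holds for positive multiples of negative log-likelihoods of log-linear models with finitely many labels. The upper bounds (1) are global. Condition (2) holds for pairs of points in $\mathcal B$, and the variation bound holds on $\mathcal B$.*

*Proof.* Take the instances $(F,\Sigma)$ for $\kappa/4$ and report the matrix $2\Sigma$. Fix one on which the algorithm fails. With a single copy, Lemma 6(ii) gives relative error at least $2\epsilon$.

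Convolve $F$ with a smooth probability kernel of small support to obtain $\tilde F$. Its remainders are averages of remainders of $F$ at nearby points. Since $\Sigma$ is Lipschitz and bounded below, $\tilde F$ satisfies both quadratic bounds up to factors arbitrarily close to one. It is also arbitrarily $C^1$-close to $F$ on $\mathcal B$. Its conjugate $\tilde F^*$ is smooth and strongly convex.

Let $\mathcal B'$ be $\mathcal B$ with its radius increased by one. Choose a cube whose interior contains $\nabla\tilde F(\mathcal B')$. For a uniform grid $\Omega$ in that cube, containing $0$, put

$$\Lambda(\theta)=\frac1\beta\log\Big(\frac1{|\Omega|}\sum_{g\in\Omega}e^{\beta(g^\top\theta-\tilde F^*(g))}\Big)\le\tilde F(\theta).$$

Up to a constant, $\beta\Lambda$ is the negative log-likelihood of the label $g=0$ in a model with features $\beta g$. The gradient of $\Lambda$ is the mean of $g$ under this model, and its Hessian is $\beta$ times the covariance.

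Refine the grid and then let $\beta\to\infty$. By Laplace's method, $\Lambda$ and its first two derivatives converge uniformly on $\mathcal B'$ to those of $\tilde F$. Let $\delta'$ bound these errors, and let $\theta\in\mathcal B$.

- If $\theta+u\in\mathcal B'$, then $|D_\Lambda-D_{\tilde F}|\le\delta'\|u\|^2$.
- Otherwise $\|u\|\ge1$, and $\Lambda\le\tilde F$ gives $D_\Lambda\le D_{\tilde F}+2\delta'\|u\|^2$.

For small errors, $2\Sigma$ is thus a global bound for $\Lambda$ at every point of $\mathcal B$, and (2) holds on $\mathcal B$ with constant $\kappa$. Outside $\mathcal B$, use the bound of [2].

The values and gradients of $F$ are admissible answers for $\Lambda$. By convexity, $\Lambda$ attains its minimum in $\mathcal B$. For small approximation errors, relative error $2\epsilon$ on $F$ implies relative error greater than $\epsilon$ on $\Lambda$. ∎

## 5 Implementation details

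### 5.1 Sampling weights and cost

The proof of Theorem 2 allows any overestimates of $\lambda_j$ that are at most $T$. For log-linear models one can use

$$\min\{T,\;1+\operatorname{tr}(\Sigma^{-1}\mathbf S_j)\}.$$

With $\bar{\mathbf S}=\frac1T\sum_j\mathbf S_j$, this gives $\tau\le1+\operatorname{tr}\big(\bar{\mathbf S}(\bar{\mathbf S}+\eta I)^{-1}\big)$. No incoherence assumption on the data is needed.

With $n$ labels, an epoch takes $O(Tnd^2+d^3)$ operations, the same order as one dense batch bound iteration. The number of epochs is $O((1+\tau\kappa/T)\log(\kappa/\epsilon))$, compared with $O(\kappa\log(1/\epsilon))$ batch iterations.

### 5.2 Step size and choice of bound

Algorithm 1 computes its step size from the bounds and never uses $\kappa$. It is invariant under invertible affine changes of the parameter, provided the bounds are transformed accordingly.

Scalar bounds $\Sigma_j=L_jI$ give $\tau=1$ and recover the rate of [6] up to a logarithm. Tighter matrices lower $\kappa$ but can raise $\tau$, so bounds should be compared by the product $\tau\kappa$.

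## 6 Conclusions

We have determined the oracle complexity of convex optimization with varying quadratic bounds, up to logarithmic factors. The batch iteration and its growing-batch version are optimal for their oracles. For finite sums, one bound per epoch suffices for the optimal variance-reduced rate.

The lower bounds concern algorithms that see values, gradients and valid bounds. They do not rule out gains from inspecting the features directly, or from special properties of the particular matrices in [2]. Identifying such properties, and removing the remaining logarithmic factors, are open problems.
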